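\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newcommand{\TwoChoices}{\textsc{2-Choices}}
\newcommand{\Maj}{\textsc{Majority}}
\newcommand{\voter}{\textsc{Voter}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Which Communities Does the 2-Choices Dynamics Find?\\
A Selection Principle and Sharp Thresholds for Dense Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network often has several community structures at once, nested or overlapping. We determine which of them is found by the \TwoChoices{} dynamics started from a random coloring. On block models of polylogarithmic or larger degree, it finds the partition that minimizes
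\[
\frac{\log(\text{community size})}{\log\left(\frac32-\text{mixing parameter}\right)},
\]
where the undivided network counts as one of the candidates. The same principle, with the denominator adapted to the rule, holds for $h$-\Maj{} and for the dynamics between \voter{} and \TwoChoices{}.

For $n$ nodes in communities of size $n^{\gamma}$, with a constant fraction $\mu$ of each node's edges leaving its community, we obtain the phase diagram. The communities emerge if $\mu<\frac32-(\frac32)^{\gamma}$ and never emerge above this value. Once formed, they last for superpolynomial time if $\mu<\frac{3-\sqrt5}{2}$, and above this second value they collapse into consensus in $\bigO(\log n)$ rounds. The earlier analysis of Cruciani, Natale and Scornavacca treats two communities with $\mu=\bigO(n^{-1/2})$ and degree $\Omega(\sqrt n)$.

As a consequence, for all $\mu<1$ and $\gamma<1$, a majority-based \emph{label propagation algorithm} recovers every community exactly with $\bigO(n\log n)$ messages.
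\end{abstract}

\section{Introduction}

In the \TwoChoices{} dynamics every node of a graph is red or blue. In each round it looks at two random neighbors, and it copies their color if they agree. Cruciani, Natale and Scornavacca~\cite{CNS} showed that this consensus protocol can also detect communities. They consider two dense expanders joined by a cut that holds an $\bigO(n^{-1/2})$ fraction of the edges. From a random coloring, with constant probability, the two sides settle on opposite colors and keep them for a long time. They ask for denser cuts, for graphs that are not exactly regular, and for rules between \voter{} and \TwoChoices{}.

Behind these questions lies a more basic one. The dynamics is not told the number or the size of the communities. A network may have small groups inside larger ones, or several unrelated groupings, and consensus on the whole network is always available. What decides among these outcomes?

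We show that they take part in a race. A community of size $m$ starts with a random bias of order $m^{-1/2}$. If a fraction $\mu$ of its edges is scattered over the rest of the graph, the bias grows by a factor $\frac32-\mu$ per round. Small communities thus have a head start, and well-separated ones move faster.

\medskip
\noindent\fbox{\parbox{0.96\columnwidth}{
\textbf{Informal description of Theorem~\ref{thm:main}.}
Give each partition planted in the network, including the partition with one cell, the \emph{ignition time} $\log m/(2\log(\frac32-\mu))$. Suppose that the earliest of these times leads the others by $C\log\log n$ rounds. Shortly after that time, the communities of the corresponding partition take independent random colors. Two nodes then have correlated colors if and only if they share one of these communities.}}
\medskip

When there are polynomially many communities, their head start over the whole network is polynomial, and it pays for a cut of \emph{constant} density. Theorem~\ref{thm:phase} gives the critical density. It also exhibits an intermediate phase, in which the communities appear and then dissolve. So detection does not require metastability.

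The main obstacle is that the biases are polynomially small during most of the race. The nonlinear part of the rule has size about $1/d$ at each node, where $d$ is the degree, and on a sparse graph this is far larger than the signal. Lemma~\ref{lem:linear} shows that these terms cancel. It applies to nearly regular graphs and assumes no block structure.

\subsection{Label Propagation Algorithms}

Label propagation~\cite{RAK} lets each node repeatedly adopt a label that is frequent among its neighbors. It is usually tested on graphs with many communities and a constant \emph{mixing parameter} $\mu$, the fraction of a node's edges that leave its community~\cite{LFR}. For instance, Traag and \v{S}ubelj~\cite{TS} report perfect recovery of $100$ planted groups up to $\mu=0.3$.

The rigorous results concern other regimes. Kothapalli, Pemmaraju and Sardeshmukh~\cite{KPS} prove recovery by \textsc{Max-LPA} when the inner edge probability is $p\ge n^{-1/4+\varepsilon}$ and the outer one is $\bigO(p^2)$. On a single random graph, Kiwi, Lichev, Mitsche and Pra{\l}at~\cite{KLMP} prove that a related rule reaches consensus above degree $n^{5/8+\varepsilon}$, while Knierim et al.~\cite{KLPSS} prove that \textsc{Max-LPA} does not at sufficiently small degree. Dense cuts are handled by averaging protocols~\cite{BCNPT,BCMNPRT,BCPR}, whose nodes exchange numerical values instead of labels.

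\subsubsection{Comparison with our result.}
We keep the algorithm of~\cite{CNS}, namely $\bigO(\log n)$ parallel runs of a two-color dynamics. Theorem~\ref{thm:csl} shows that it classifies every pair of nodes correctly at constant mixing and polylogarithmic degree. We know of no earlier proof that a majority-based rule recovers communities at constant mixing on graphs of degree $o(n)$. Having many communities is necessary: with $n^{o(1)}$ of them, every dynamics in our class fails at every constant $\mu>0$.

\subsection{Evolutionary dynamics}

In~\cite{CNS} the two colors are also read as genetic variants, and their separation as a model of speciation on an evolutionary graph~\cite{LHN}. The cut density is then the rate of gene flow. In this reading, our results say that a population with many local groups can differentiate under a constant rate of gene flow. They also identify the level of the population structure at which this happens.

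\subsection{Computational dynamics}

On expanders, \TwoChoices{} quickly amplifies a sufficient initial majority~\cite{CERRS}. Balanced starts are treated in~\cite{CNS,SS20} when the relevant nontrivial eigenvalues are $\bigO(n^{-1/4})$. For the deterministic majority rule on sparse random graphs and two-block models, see the recent papers~\cite{GS,DJW}.

The closest work besides~\cite{CNS} is by Shimizu and Shiraga~\cite{SS19}. For two blocks with edge probabilities $p$ and $q$, they show that \TwoChoices{} has long-lived configurations if $q/p<\sqrt5-2$. Above that ratio they prove fast consensus from biased starts, and from all starts when $p$ is constant. Our second threshold $\frac{3-\sqrt5}{2}$ is their constant in a different parametrization, and Lemma~\ref{lem:collapse} uses their two-dimensional mean-field map. Our concern is which configurations are reached from a random start, and this is what the first threshold describes.

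Several ingredients come from elsewhere. A Gaussian stage followed by a deterministic one is the usual picture of spinodal decomposition~\cite{DOPT,HLR}. Lemma~\ref{lem:conc} is a standard form of concentration for Lipschitz Markov chains~\cite{Marton,DGW}. Lemma~\ref{lem:graph} uses entrywise bounds on powers of a noise matrix, in the spirit of~\cite{EKYY,EBW}, which we prove by the leave-one-out method (see~\cite{AFWZ}).

\section{Notation}

Let $G$ be a graph on a set $V$ of $n$ nodes, and put $L=\log n$. Let $P$ be the transition matrix of its simple random walk. The coloring at round $t$ is $x_t\in\{-1,1\}^V$, with $+1$ for red, and $x_0$ is uniformly random. The \emph{field} at $v$ is $f_t(v)=(Px_t)(v)$. The \emph{bias} $M_t(S)$ of a set $S$ is the average of $x_t$ over $S$.

\begin{definition}[Majority-type dynamics]\label{def:dyn}
In every round each node independently samples a fixed number of neighbors, uniformly with replacement. It then draws its new color from a distribution determined by the sample and its own color. The expected new color is a polynomial
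\[
F(f,x)=\alpha(f)+\beta(f)\,x
\]
in the node's field $f$ and color $x$. The dynamics is of \emph{majority type} if:
\begin{itemize}
\item $F(-f,-x)=-F(f,x)$ and $F(1,1)=1$;
\item $F$ is nondecreasing in each variable on $[-1,1]^2$;
\item for each $\theta\in(0,1]$, the map $y\mapsto F(\theta y,y)$ is strictly concave on $[0,1]$.
\end{itemize}
\end{definition}

We write $A=\beta(0)\in[0,1]$ and $B=\alpha'(0)$. Concavity for $\theta=1$ gives $A+B>1$, so $B>0$. There are three main examples.
\begin{itemize}
\item \TwoChoices{} has $F=f+x(1-f^2)/2$, so $A=\frac12$ and $B=1$.
\item Taking a \TwoChoices{} step with probability $\kappa>0$, and otherwise a \voter{} step, gives $F=f+\kappa x(1-f^2)/2$. Here $A=\kappa/2$ and $B=1$.
\item For odd $h\ge3$, $h$-\Maj{} has $\beta=0$ and $\alpha'(f)=B_h(1-f^2)^{(h-1)/2}$, where $B_h=h2^{1-h}\binom{h-1}{(h-1)/2}\sim\sqrt{2h/\pi}$.
\end{itemize}

For a partition $\pi$ of $V$, let $\Pi_\pi$ be the orthogonal projection that averages a vector over each cell. We write $\pi'\le\pi$ if $\pi'$ refines $\pi$.

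\begin{definition}[Multi-level block model]\label{def:model}
Let $\cP$ be a family of partitions of $V$ containing the trivial partition $\{V\}$, where all cells of $\pi\in\cP$ have the same size $m_\pi$. Assume that for $\pi,\pi'\in\cP$ the product $\Pi_\pi\Pi_{\pi'}$ is the projection of a member of $\cP$, which is then their join $\pi\vee\pi'$. Given weights $\omega_\pi\ge0$ with sum $1$, and $d\le\min_\pi m_\pi$, put
\[
\bar P=\sum_{\pi\in\cP}\omega_\pi\Pi_\pi .
\]
Join each pair of distinct nodes $u,v$ independently with probability $d\bar P_{uv}$.
\end{definition}

Every chain of nested partitions qualifies. So do overlapping structures such as the rows and columns of a grid (compare the orthogonal block structures of~\cite{Bailey}). The \emph{planted partition model} with mixing $\mu$ is the case $\bar P=(1-\mu)\Pi_\pi+\mu\Pi_{\{V\}}$. The ordered set $\cP$ and the weights are fixed, while $d$ and the cell sizes vary with $n$.

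\begin{definition}[Ignition time]
For $\pi\in\cP$ let
\[
\theta_\pi=\sum_{\pi'\le\pi}\omega_{\pi'},\qquad
\rho_\pi=A+B\theta_\pi,\qquad
\tau_\pi=\frac{\log m_\pi}{2\log\rho_\pi},
\]
with $\tau_\pi=\infty$ if $\rho_\pi\le1$. The \emph{mixing parameter} of $\pi$ is $1-\theta_\pi$.
\end{definition}

Let $\pi^*$ minimize $\tau_\pi$. The symbols $\Pi,m,\theta,\rho,\tau$ without a subscript, and the word \emph{community}, refer to $\pi^*$. Comparison with the trivial partition shows that $\tau=\bigO(L)$. The \emph{lead} of $\pi^*$ is
\[
\Gamma=\min\Big\{\log d,\ \min_{\pi\ne\pi^*}(\tau_\pi-\tau)\Big\}.
\]

The map $\varphi(y)=F(\theta y,y)$ describes a community in neutral surroundings. It is odd and nondecreasing, and $\varphi'(0)=\rho>1$. So it has a unique fixed point $z\in(0,1]$. Put
\[
a=\partial_xF(\theta z,z),\qquad b=\partial_fF(\theta z,z).
\]
Both are nonnegative, and $a+\theta b=\varphi'(z)<1$ by concavity. We call $\pi^*$ \emph{stable} if $a+b<1$. For \TwoChoices{},
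\begin{equation}\label{eq:values}
z=\frac{\sqrt{2\theta-1}}{\theta},\qquad a=1-\theta,\qquad b=1-\theta z^2=\frac{1-\theta}{\theta}.
\end{equation}

Let $W$ be the adjacency matrix divided by $d$. The linearized dynamics is given by the symmetric nonnegative matrix $K=AI+BW$. We set
\[
N_t(w)=\max_{0\le j\le t}\norm{K^jw}_2 .
\]
The \emph{noise} is $\xi_0=x_0$ and $\xi_{t+1}(v)=x_{t+1}(v)-F(f_t(v),x_t(v))$. We write $e_v$ for a coordinate vector and $\norm{\cdot}$ for the spectral norm. In this paper \emph{w.h.p.}\ means with probability $1-o(1)$. All error terms are uniform over the nodes, communities and rounds concerned.

\section{Analysis of majority-type dynamics}\label{sec:analysis}

We state the two main theorems and derive them from six lemmas, which are proved in Appendix~\ref{app:proofs}.

\begin{theorem}[Selection principle]\label{thm:main}
Fix a majority-type dynamics and a multi-level block model. There are constants $c,C_0>0$ for which the following holds. Assume $\Gamma\ge C_0\log\log n$, and let
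\[
\mathcal I=\begin{cases}
[\tau+c\Gamma,\ e^{\sqrt d}\,] & \text{if $\pi^*$ is stable},\\
[\tau+c\Gamma,\ \tau+2c\Gamma] & \text{otherwise.}
\end{cases}
\]
Then w.h.p.\ the graph $G$ is such that the dynamics on $G$ has these properties.
\begin{enumerate}
\item W.h.p.\ all fields are $o(1)$ up to round $\tau-c\Gamma$.
\item There are random signs $s(S)\in\{-1,0,1\}$, one per community, any fixed number of which are asymptotically independent and uniform on $\{-1,1\}$. W.h.p., for all $t\in\mathcal I$, all $S$ with $s(S)\ne0$ and all $v\in S$,
\[
M_t(S)=z\,s(S)+o(1),\qquad f_t(v)=\theta z\,s(S)+o(1).
\]
\item For all $t\in\mathcal I$ and all distinct nodes $u,v$,
\[
\Ex[x_t(u)x_t(v)]=\begin{cases}z^2+o(1)&\text{if $u,v$ lie in the same cell of $\pi^*$},\\ o(1)&\text{otherwise.}\end{cases}
\]
\item If $\pi^*$ is trivial, then w.h.p.\ consensus is reached in $\bigO(\log n)$ rounds, and in every round the fields of any two nodes differ by $o(1)$.
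\end{enumerate}
\end{theorem}

For example, take nested cells of sizes $n^{1/4},n^{1/2},n$ with weights $0.6,0.3,0.1$. For \TwoChoices{} the three ignition times are about $1.31L$, $0.74L$ and $1.23L$, so it finds the middle level. On the same graph $11$-\Maj{} finds the finest level.

\begin{proof}
The argument has four steps.
\begin{enumerate}
\item Until shortly before round $\tau$, the process follows its linearization (Lemma~\ref{lem:linear}).
\item The linearization sees only $\pi^*$, and it gives the communities independent Gaussian biases (Lemmas~\ref{lem:graph} and~\ref{lem:gauss}).
\item Each of these biases then grows along an orbit of $\varphi$ (Lemma~\ref{lem:conv}).
\item The resulting configuration persists throughout $\mathcal I$ (Lemma~\ref{lem:meta}).
\end{enumerate}

Put $\varepsilon=e^{-c_0\Gamma}$. We choose $c_0$ small, then $c$ small, then $C_0$ large. Since $\varepsilon\le L^{-c_0C_0}$, we may assume that $\varepsilon$ is below any prescribed power of $1/L$.

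The first lemma rests on two properties of the nonlinear remainder. It is odd, so its mean is exactly zero. It has a small derivative while the fields are small, so it fluctuates much less than the linear part. We never need to bound its size at a single node.

\begin{lemma}[Linear regime]\label{lem:linear}
Let $G$ be any graph with all degrees $d(1+\bigO(L^{-4}))$. Let $T=\bigO(L)$ satisfy $\max_vN_T(We_v)=\bigO(L^{-6})$. With probability $1-\bigO(n^{-8})$ we have $|f_t(v)|\le L^{-4}$ for all $v$ and $t\le T$. Moreover, for each fixed vector $w\ge0$, with probability $1-\bigO(n^{-8})$,
\[
\ip{w}{x_T}=\sum_{t=0}^T\ip{K^{T-t}w}{\xi_t}+\bigO\big(L^{-2}N_T(w)\big).
\]
\end{lemma}

To apply it we need the powers of $K$. A bound on $\norm{W-\bar P}$ alone does not suffice, because coarser partitions have larger growth rates and would amplify the error. The next lemma contains everything that we use about the graph.

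\begin{lemma}[Powers of the linearization]\label{lem:graph}
W.h.p.\ $G$ satisfies the following, for some $\lambda=\Theta(\sqrt{L/d})$ with $\lambda=\bigO(\varepsilon^2)$.
\begin{enumerate}
\item[(a)] $\norm{W-\bar P}\le\lambda$, and all degrees are $d(1+\bigO(\lambda))$.
\item[(b)] Each node has $d(\theta+\bigO(\varepsilon^2))$ neighbors in its own community and $\bigO(\varepsilon^2d)$ in any other.
\item[(c)] If $t\le\tau$ and $\norm{w}_1\le2$, then $\norm{K^tw-\rho^t\Pi w}_2\le\norm{w}_2+\bigO(\varepsilon)$.
\end{enumerate}
\end{lemma}

Fix such a graph. We end the linear stage at
\[
T_0=\Big\lfloor\tau-\frac{6\log L}{\log\rho}\Big\rfloor,
\qquad\text{where}\qquad
\sigma:=\frac{\rho^{T_0}}{\sqrt m}=\Theta(L^{-6}).
\]
Let $s(S)$ be the sign of $M_{T_0}(S)$ if $|M_{T_0}(S)|\ge\sigma/L$, and let $s(S)=0$ otherwise. For $v\in S$ write $s(v)=s(S)$. We call $v$ and $S$ \emph{decided} if this sign is nonzero. Let $y_t(v)$ be the average of $x_t$ over the neighbors of $v$ in $S$, and let $q_v$ be the restriction of $We_v$ to $V\setminus S$. By Lemma~\ref{lem:graph},
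\begin{equation}\label{eq:field}
f_t(v)=\theta\,y_t(v)+\ip{q_v}{x_t}+\bigO(\varepsilon).
\end{equation}

\begin{lemma}[Symmetry breaking]\label{lem:gauss}
\leavevmode
\begin{enumerate}
\item[(a)] W.h.p.\ $y_{T_0}(v)=M_{T_0}(S)+\bigO(\sigma L^{-2})$ for all $S$ and $v\in S$.
\item[(b)] For any fixed number of distinct communities, the variables $M_{T_0}(S)/\sigma$ converge in law to independent centered Gaussians of variance at least $1$.
\item[(c)] W.h.p.\ $\ip{q_v}{s}=o(1)$ and $\ip{q_v}{\one_{\{s=0\}}}=o(1)$ for all $v$.
\end{enumerate}
\end{lemma}

All nodes of a decided community now see nearly the same bias, and it is far above the sampling noise. The outside contribution in~\eqref{eq:field} remains negligible while this bias grows.

\begin{lemma}[Convergence]\label{lem:conv}
W.h.p., for all decided $S$, all $v\in S$ and all $T_0\le t\le\tau+2c\Gamma$,
\[
f_t(v)=\theta\,\varphi^{\,t-T_0}\big(M_{T_0}(S)\big)+o(1),
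\]
where $\varphi^j$ is the $j$-th iterate. For $t\ge\tau+c\Gamma/2$ this equals $\theta z\,s(S)+o(1)$.
\end{lemma}

The quantity $a+b$ is the response of the polarized configuration to a perturbation of all communities at once. When it is below $1$, errors cannot accumulate.

\begin{lemma}[Metastability]\label{lem:meta}
The estimates displayed in parts 2 and 3 of Theorem~\ref{thm:main} hold throughout $\mathcal I$, those of part 2 w.h.p. If $\pi^*$ is trivial, consensus is reached in $\bigO(L)$ rounds w.h.p.
\end{lemma}

The proof of Lemma~\ref{lem:gauss} checks that Lemma~\ref{lem:linear} applies with $T=T_0$. Since $T_0\ge\tau-c\Gamma$, part 1 follows. Parts 2 and 3 are Lemmas~\ref{lem:gauss}(b) and~\ref{lem:meta}. If $\pi^*$ is trivial, then $\theta=1$, so it is stable, and its only community is decided w.h.p. Lemmas~\ref{lem:linear}, \ref{lem:conv} and~\ref{lem:meta} then describe the fields in every round up to consensus, which gives part 4.
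\end{proof}

In the planted partition model there are two competitors, the communities and the whole graph.

\begin{theorem}[Phase diagram of \TwoChoices{}]\label{thm:phase}
Fix $\mu\in(0,1)$ and $\gamma\in[0,1]$. Consider the planted partition model with mixing $\mu$, blocks of size $n^{\gamma+o(1)}$, and $d\ge(\log n)^{C_0}$, where $C_0=C_0(\mu)$. Put
\[
\mu_c=\frac32-\Big(\frac32\Big)^{\gamma},\qquad \mu_0=\frac{3-\sqrt5}{2}.
\]
From a random coloring, \TwoChoices{} behaves as follows w.h.p.
\begin{enumerate}
\item If $\mu>\mu_c$, all fields agree up to $o(1)$ in every round, and consensus is reached in $\bigO(\log n)$ rounds.
\item If $\mu<\mu_c$, then within $\bigO(\log n)$ rounds all but an $o(1)$ fraction of the blocks reach bias $\pm\sqrt{1-2\mu}/(1-\mu)+o(1)$, with asymptotically independent uniform signs. Furthermore:
\begin{enumerate}
\item if $\mu<\mu_0$, they keep these biases until round $e^{\sqrt d}$;
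\item if $\mu>\mu_0$, they keep them for $\Omega(\log d)$ rounds, and consensus is reached in $\bigO(\log n)$ rounds.
\end{enumerate}
\end{enumerate}
\end{theorem}

For blocks of size $\sqrt n$ the threshold is $\mu_c\approx0.275$. For blocks of size $n^{o(1)}$ it is exactly $\frac12$, so the blocks are found as soon as nodes have most of their neighbors inside them. The transient phase 2(b) exists when $(3/2)^\gamma<\sqrt5/2$.

\begin{proof}
The blocks have growth rate $\frac32-\mu$, and the trivial partition has growth rate $\frac32$. So the blocks ignite first if $\mu<\mu_c$, and the trivial partition does if $\mu>\mu_c$. In both cases the difference is $\Omega(L)$. Hence $\Gamma\ge C_0\log\log n$ and $\Gamma=\Omega(\log d)$.

When the blocks win, \eqref{eq:values} gives $a+b=(1-\theta^2)/\theta$ with $\theta=1-\mu$. This is below $1$ for $\mu<\mu_0$ and above $1$ for $\mu>\mu_0$. The fraction of undecided blocks is $o(1)$ w.h.p., by Markov's inequality. So Theorem~\ref{thm:main} yields everything except consensus in case 2(b), which needs a second symmetry breaking.

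\begin{lemma}[Collapse]\label{lem:collapse}
If $\mu_0<\mu<\mu_c$, then \TwoChoices{} reaches consensus in $\bigO(L)$ rounds w.h.p.
\end{lemma}

This completes the proof.
\end{proof}

For any majority-type dynamics, the same comparison places the threshold for the emergence of the blocks at
\begin{equation}\label{eq:general}
\mu_c=\frac{(A+B)-(A+B)^{\gamma}}{B}.
\end{equation}
This is $1-B_h^{\gamma-1}$ for $h$-\Maj{}. For the mixture of \voter{} and \TwoChoices{} it is $1+\frac\kappa2-(1+\frac\kappa2)^\gamma$, which is positive for every $\kappa>0$ when $\gamma<1$. At $\gamma=1$ it vanishes for every rule.

\section{Exact Recovery via Community-Sensitive Labeling}

A community-sensitive labeling~\cite{BCMNPRT} gives each node a label, in such a way that comparing two labels tells whether the nodes share a community. As in~\cite{CNS}, the label of a node is its vector of colors in $\ell$ independent runs. At constant mixing a community is not monochromatic, so we compare labels by their inner product.

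\begin{theorem}[LPA with dense cuts]\label{thm:csl}
Let $G$ satisfy the conclusion of Theorem~\ref{thm:main}, let $t\in\mathcal I$, and let $\ell=\lceil100z^{-4}\log n\rceil$. Let $X(v)\in\{-1,1\}^\ell$ list the colors of $v$ at round $t$ in $\ell$ independent runs. With probability at least $1-1/n$, for \emph{all} distinct nodes $u,v$,
\[
\ip{X(u)}{X(v)}>\ell z^2/2
\quad\Longleftrightarrow\quad
\text{$u$ and $v$ lie in the same cell of $\pi^*$}.
\]
In particular, for all $\mu<1$ and $\gamma<1$ there are constants $h,C_0$ such that $h$-\Maj{} exactly recovers the planted partition with mixing $\mu$, block size $n^{\gamma+o(1)}$ and $d\ge(\log n)^{C_0}$, w.h.p. It uses $\bigO(\log n)$ rounds and $\bigO(n\log^2n)$ one-bit samples, the volume of $\bigO(n\log n)$ messages of $\bigO(\log n)$ bits.
\end{theorem}

\begin{proof}
Given $G$, the inner product is a sum of $\ell$ independent signs whose means are given by Theorem~\ref{thm:main}(3). An error requires a deviation of at least $\ell z^2/4$. By Hoeffding's inequality this has probability at most $e^{-\ell z^4/32}\le n^{-3}$. Take a union bound over the pairs.

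For the last statement, $\mu<1-B_h^{\gamma-1}$ once $h$ is large, so $\pi^*$ is the planted partition by~\eqref{eq:general}. For large $h$ we also have $z\ge\frac12$, and hence $a+b\le B_h(1-\theta^2/4)^{(h-1)/2}<1$. The partition is thus stable, and $t$ may be any sufficiently large constant multiple of $\log n$.
\end{proof}

\section{Conclusions and future work}

Among competing partitions, a majority-type dynamics finds the one that minimizes $\log m_\pi/\log(A+B\theta_\pi)$. The update rule matters for this choice only through the two slopes $A$ and $B$, which set the resolution. This addresses the three questions of~\cite{CNS} for graphs with many communities: the cut has constant density, degrees need only be nearly equal, and all mixtures of \voter{} and \TwoChoices{} with $\kappa>0$ are covered.

Some cases remain outside our analysis. We exclude ties between ignition times, up to $\bigO(\log\log n)$ rounds. The two-community regime of~\cite{CNS} is such a tie, so our theorems do not contain theirs. We need polylogarithmic degree, with an exponent that we have not optimized. We also assume that the cells of each partition have equal size. With widely different sizes, the small communities would polarize first and change the growth rates of the others, and it would be interesting to describe this cascade.

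\appendix
\section{Omitted Proofs of Section~\ref{sec:analysis}}\label{app:proofs}

Absolute values and inequalities for vectors and matrices are entrywise. For a vector $w\ge0$, a function $g$ on $\{-1,1\}^V$ is \emph{$w$-Lipschitz} if $|g(x)-g(x')|\le\ip{w}{|x-x'|}$. For a matrix $J\ge0$, a vector-valued map $H$ is \emph{$J$-Lipschitz} if $|H(x)-H(x')|\le J|x-x'|$. The letter $C$ denotes constants that may change from line to line.

\subsection{Proof of Lemma~\ref{lem:linear} (Linear regime)}

Let $\delta=L^{-4}$, and let $[y]$ be the point of $[-\delta,\delta]$ closest to $y$. In the \emph{clipped process} the new colors are conditionally independent with means $F([f_t(v)],x_t(v))$.

For $|f|\le\delta$ we have $\partial_xF=A+\bigO(\delta)$, and $\partial_fF=B+\bigO(\delta)$ because $\beta$ is even. Also $|P-W|\le C\delta W$ and $W\le K/B$. So the mean map of the clipped process is $J$-Lipschitz with
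\[
J=K+C\delta(I+K).
\]
Expanding the power and using $\delta T\to0$, we get for $j\le T$
\begin{equation}\label{eq:Jpower}
\norm{J^jw}_2\le(1+2C\delta)^jN_j(w)\le2N_j(w).
\end{equation}
By Lemma~\ref{lem:conc}, for each $w$-Lipschitz $g$ and each $t\le T$, the clipped process satisfies
\begin{equation}\label{eq:conc}
|g(x_t)-\Ex g(x_t)|\le CL\,N_t(w)\qquad\text{with probability at least }1-2n^{-10}.
\end{equation}
Its law is invariant under $x\mapsto-x$, so $\Ex g(x_t)=0$ whenever $g$ is odd.

Apply this to $g(x)=(Px)(v)$, which is odd and $2We_v$-Lipschitz. With probability $1-\bigO(n^{-8})$, all fields up to round $T$ are $\bigO(L^{-5})$, so no clipping occurs. Drive the true and the clipped process by the same uniform random variables. On this event they coincide up to round $T$, which proves the first claim.

Now define the remainder
\[
R(x)(v)=F\big([(Px)(v)],x(v)\big)-Ax(v)-B[(Px)(v)]+B\big((P-W)x\big)(v).
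\]
It is odd, and by the derivative bounds above it is $C\delta(I+K)$-Lipschitz. When no clipping occurs, $x_{t+1}=Kx_t+R(x_t)+\xi_{t+1}$. Therefore
\[
\ip{w}{x_T}=\sum_{t=0}^T\ip{K^{T-t}w}{\xi_t}+\sum_{t=0}^{T-1}\ip{K^{T-1-t}w}{R(x_t)}.
\]
The $t$-th term of the last sum is an odd $w'$-Lipschitz function of $x_t$, where $w'=C\delta(I+K)K^{T-1-t}w$. We have $N_t(w')\le2C\delta N_T(w)$. By~\eqref{eq:conc}, each of the $T$ terms is $\bigO(\delta LN_T(w))$ with probability at least $1-2n^{-10}$. Their sum is $\bigO(\delta L^2N_T(w))$. \qed

\subsection{Proof of Lemma~\ref{lem:graph} (Powers of the linearization)}

Let $\pi\ne\pi^*$ and $t\le\tau$. The ratio $\rho_\pi^t/\sqrt{m_\pi}$ is at most $\rho_\pi^{-\Gamma}$ if $\rho_\pi>1$, and at most $d^{-1/2}$ otherwise. So for small $c_0$,
\begin{equation}\label{eq:gap}
\rho_\pi^t/\sqrt{m_\pi}\le\varepsilon\quad(\pi\ne\pi^*),\qquad \rho^t/\sqrt m\le1 .
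\end{equation}
Put $E=W-\bar P$, $\lambda_0=C\sqrt{L/d}$ with $C$ large, and $\lambda=10\lambda_0$. Since $d\ge e^\Gamma\ge L^{C_0}$, we have $\lambda=\bigO(\varepsilon^2)$ if $c_0\le1/6$.

\paragraph{Parts (a) and (b).}
The entries of $E$ above the diagonal are independent, centered and bounded by $1/d$. Their variances sum to at most $1/d$ in each row. The diagonal entries are deterministic and bounded by $1/d$. So (a) follows from Bernstein's inequality (Theorem~\ref{thm:bernstein}). The same inequality shows that w.h.p.\ $|(E\one_S)(v)|\le\lambda_0$ for all nodes $v$ and communities $S$.

It remains to compute $\bar P\one_S$. The partitions $\pi\le\pi^*$ contribute $\theta\one_S$. For any other $\pi$, let $\pi'=\pi\vee\pi^*\ne\pi^*$. Then $\Pi_\pi\one_S=\Pi_{\pi'}\one_S\le m/m_{\pi'}$. Since $\rho_{\pi'}\ge\rho$, inequality~\eqref{eq:gap} at $t=\tau$ gives $m/m_{\pi'}\le\varepsilon^2$. This proves (b).

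\paragraph{Products of noise and averaging.}
A \emph{word} is a product of at most $\tau$ factors from $\{E\}\cup\{\Pi_\pi:\pi\in\cP\}$. There are $n^{\bigO(1)}$ words. Let $j(Q)$ be the number of factors $E$ in the word $Q$.

Fix a vector $u\in\{-1,1\}^V$. Let $E_v$ be $E$ with row and column $v$ set to zero, and let $Q_v$ be $Q$ with $E$ replaced by $E_v$. The vector $Q_vu$ is independent of row $v$ of $E$. By Bernstein's inequality, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:loo}
|(EQ_vu)(v)|\le\lambda_0\norm{Q_vu}_\infty\qquad\text{for all words $Q$ and nodes $v$}.
\end{equation}
We claim that~\eqref{eq:loo} and $\norm{E}\le\lambda_0$ imply
\begin{equation}\label{eq:sup}
\norm{Qu}_\infty\le\lambda^{j(Q)}\qquad\text{for all words $Q$}.
\end{equation}

We use induction on the length. Projections do not increase $\norm{\cdot}_\infty$, so consider a word $EQ$ and let $j=j(Q)$. For any vector $y$,
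\[
\norm{(E-E_v)y}_2\le|(Ey)(v)|+\lambda_0|y(v)|.
\]
Write $Q-Q_v$ as a telescoping sum of $j$ terms. Each has one factor $E-E_v$, with $E_v$ used to its left and $E$ to its right. By the induction hypothesis,
\[
\norm{Qu-Q_vu}_2\le\sum_{i=0}^{j-1}\lambda_0^{\,j-1-i}\big(\lambda^{i+1}+\lambda_0\lambda^i\big)\le2\lambda^j .
\]
Hence $\norm{Q_vu}_\infty\le3\lambda^j$. Now~\eqref{eq:loo} gives $|(EQu)(v)|\le3\lambda_0\lambda^j+2\lambda_0\lambda^j\le\lambda^{j+1}$, which proves~\eqref{eq:sup}.

Next let $u$ be constant on the cells of a partition $\pi\in\cP$, with independent uniform signs that are independent of $G$. By Markov's inequality, w.h.p.\ $G$ is such that~\eqref{eq:sup} holds with probability at least $9/10$ over $u$. The transpose of a word is a word. The Rademacher sum $(Q^{\mathsf T}u)(v)=\ip{Qe_v}{u}$ has variance $m_\pi\norm{\Pi_\pi Qe_v}_2^2$. By Theorem~\ref{thm:pz} this variance is at most $4\lambda^{2j(Q)}$. Bounding any further factors on the left in spectral norm, we obtain w.h.p.
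\begin{equation}\label{eq:word}
\norm{Qe_v}_2\le2\lambda^{j(Q)}/\sqrt{m_\pi}\qquad\text{whenever $\Pi_\pi$ is a factor of $Q$}.
\end{equation}

\paragraph{Part (c).}
Let $\bar K=AI+B\bar P$. A product of projections is the projection of the join, so
\[
\bar K^t=A^tI+\sum_\pi c_\pi(t)\Pi_\pi,\qquad c_\pi(t)\ge0,\qquad
A^t+\sum_{\pi'\le\pi}c_{\pi'}(t)=\rho_\pi^t .
\]
Expand $K^t=(\bar K+BE)^t$, and insert this formula for each run of consecutive factors $\bar K$. There are at most $\binom tj(|\cP|+1)^{j+1}$ terms with $j$ factors $E$.

Suppose such a term contains projections, and let $\Pi_\pi$ be one with the largest $\rho_\pi$. The coefficient of the term is then at most $B^j\rho_\pi^{t-j}$. By~\eqref{eq:gap} and~\eqref{eq:word}, the term sends $e_v$ to a vector of norm at most $2(B\lambda)^j$. The same bound holds for terms without projections, because $A\le1$. Summing over $j\ge1$,
\[
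\norm{(K^t-\bar K^t)w}_2\le\norm{w}_1\max_v\norm{(K^t-\bar K^t)e_v}_2=\bigO(t\lambda)=\bigO(\varepsilon).
\]

Finally, $\norm{\Pi_\pi w}_2\le\norm{w}_1/\sqrt{m_\pi}$. So by~\eqref{eq:gap} the terms of $\bar K^tw$ with $\pi\ne\pi^*$ have norm $\bigO(\varepsilon)$. Also $0\le\rho^t-c_{\pi^*}(t)\le1+\sum_{\pi<\pi^*}\rho_\pi^t=\bigO(\varepsilon\sqrt m)$. Thus $\bar K^tw$ is within $\bigO(\varepsilon)$ of $A^tw+\rho^t\Pi w$. \qed

\subsection{Proof of Lemma~\ref{lem:gauss} (Symmetry breaking)}

For $v\in S$, let $p_v$ be the uniform probability vector on the neighbors of $v$ in $S$, and let $u_S=\one_S/m$. The vectors $p_v,u_S,q_v$ have Euclidean norm $\bigO(d^{-1/2})$. We have $\Pi p_v=u_S$, and $\norm{\Pi q_v}_2^2=\bigO(\varepsilon^2/m)$ by Lemma~\ref{lem:graph}(b). So Lemma~\ref{lem:graph}(c) gives, for $t\le T_0$,
\begin{gather}
\norm{K^tp_v-\rho^tu_S}_2+\norm{K^tu_S-\rho^tu_S}_2=\bigO(\varepsilon),\label{eq:inner}\\
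N_{T_0}(q_v)+N_{T_0}(\Pi q_v)=\bigO(\varepsilon).\label{eq:outer}
\end{gather}
In particular $N_{T_0}$ is $\bigO(\sigma)$ on $p_v$, $u_S$ and $We_v$. So Lemma~\ref{lem:linear} applies with $T=T_0$.

\paragraph{Part (a).}
Use Lemma~\ref{lem:linear} with $w=p_v$ and with $w=u_S$. By~\eqref{eq:inner} and the Azuma--Hoeffding inequality, replacing $K^{T_0-t}w$ by $\rho^{T_0-t}u_S$ changes the linear part by $\bigO(L\varepsilon)$, with probability $1-\bigO(n^{-8})$. Thus w.h.p., for all $S$ and $v\in S$, both $y_{T_0}(v)$ and $M_{T_0}(S)$ equal
\[
\sigma\big(Z_S+\bigO(L^{-2})\big),\qquad\text{where}\qquad
Z_S=\sum_{t=0}^{T_0}\rho^{-t}\,\frac1{\sqrt m}\sum_{u\in S}\xi_t(u).
\]

\paragraph{Part (b).}
Given the past, the variables $\xi_t(u)$ are independent, centered and bounded. Their variances equal $1$ for $t=0$. For $1\le t\le T_0$ they equal $1-A^2+o(1)$, on the event that all fields are at most $L^{-4}$.

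Fix $t$ and finitely many communities. By the central limit theorem, the conditional characteristic function of their normalized noise sums converges in probability to a deterministic product of Gaussian ones. Conditioning successively on the rounds gives joint convergence, to independent Gaussians, for all $t\le t_0$, where $t_0$ is any constant. The terms of $Z_S$ with $t>t_0$ have total variance $\bigO(\rho^{-2t_0})$, and $T_0\to\infty$. So the $Z_S$ converge to independent Gaussians of variance $1+(1-A^2)/(\rho^2-1)$. The communities may depend on $n$ in any way, so the convergence is uniform over their choice.

\paragraph{Part (c).}
Let $\chi(y)$ be $yL/\sigma$ clipped to $[-1,1]$, and let $\psi(y)$ be $2-|y|L/\sigma$ clipped to $[0,1]$. With $y=M_{T_0}(S)$ we have
\[
|s(S)-\chi(y)|\le\one_{\{s(S)=0\}}\le\psi(y).
\]
The functions $x\mapsto\ip{q_v}{\chi(\Pi x)}$ and $x\mapsto\ip{q_v}{\psi(\Pi x)}$ are $(L/\sigma)\Pi q_v$-Lipschitz. By~\eqref{eq:conc} and~\eqref{eq:outer}, at round $T_0$ they are w.h.p.\ within $\bigO(L^8\varepsilon)=o(1)$ of their means under the clipped process, for all $v$. The first mean is zero, since the function is odd. The second is $o(1)$, since part (b) gives $\max_S\Pb(|M_{T_0}(S)|\le2\sigma/L)=o(1)$. \qed

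\subsection{Proof of Lemma~\ref{lem:conv} (Convergence)}

\paragraph{The outside field.}
Consider the process that is clipped before round $T_0$ and follows the true rule afterwards. It coincides with the true process w.h.p. From round $T_0$ on, its mean map is $J'$-Lipschitz with $J'=C(I+K)$. This matrix commutes with $J$ and has norm at most some constant $C_1\ge1$.

Apply Lemma~\ref{lem:conc} to the odd function $\ip{q_v}{x_t}$. By~\eqref{eq:Jpower} and~\eqref{eq:outer}, all the vectors in that lemma have norm $\bigO(C_1^{t-T_0}\varepsilon)$. We have $t-T_0\le2c\Gamma+\bigO(\log L)$, so $C_1^{t-T_0}\le\varepsilon^{-1/3}$ if $c$ is small and $C_0$ is large. Hence w.h.p.
\begin{equation}\label{eq:outside}
|\ip{q_v}{x_t}|\le\sqrt\varepsilon\qquad\text{for all $v$ and all }T_0\le t\le\tau+2c\Gamma .
\end{equation}

\paragraph{The inside field.}
Let $s(S)=1$; the other sign is symmetric. Let $y_t^-$ and $y_t^+$ be the minimum and maximum of $y_t$ over $S$. By~\eqref{eq:field} and~\eqref{eq:outside}, every $u\in S$ has $f_t(u)\ge\theta y_t^--\bigO(\sqrt\varepsilon)$. By Hoeffding's inequality, w.h.p.\ $|\ip{p_v}{\xi_{t+1}}|=\bigO(\sqrt{L/d})$ for all $v$ and all the rounds considered. Since $F$ is monotone, and affine in its second variable,
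\[
y_{t+1}(v)\ge F\big(\theta y_t^-,y_t(v)\big)-\bigO(\sqrt\varepsilon)\ge\varphi(y_t^-)-\bigO(\sqrt\varepsilon).
\]
In the same way, $y_{t+1}^+\le\varphi(y_t^+)+\bigO(\sqrt\varepsilon)$.

Put $\zeta_t=\varphi^{t-T_0}(M_{T_0}(S))$. This sequence tends monotonically to $z$, so $\zeta_t\ge\sigma/L$. Suppose $(1-\eta)\zeta_t\le y_t^-\le y_t^+\le(1+\eta)\zeta_t$ with $\eta<1$. Since $\varphi$ is nondecreasing and $\varphi(y)/y$ is nonincreasing on $(0,1]$, both $\varphi(y_t^\pm)$ lie between $(1-\eta)\zeta_{t+1}$ and $(1+\eta)\zeta_{t+1}$. So the relative error grows by only $\bigO(L^7\sqrt\varepsilon)$ per round. It starts at $\bigO(1/L)$ by Lemma~\ref{lem:gauss}(a), and it therefore stays $\bigO(1/L)$ for $\bigO(L)$ rounds. With~\eqref{eq:field} and~\eqref{eq:outside}, this proves the first claim.

Near zero, $\varphi(y)\ge\frac{1+\rho}2y$. So $\zeta_t$ exceeds a fixed positive constant after $C\log L$ rounds. For large $C_0$ we have $c\Gamma/2-C\log L\to\infty$, and hence $\zeta_t=z+o(1)$ for $t\ge\tau+c\Gamma/2$. \qed

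\subsection{Proof of Lemma~\ref{lem:meta} (Metastability)}

For $t\ge T_0$, let $\Delta_t$ be the maximum of $|f_t(u)-\theta zs(u)|$ over decided nodes $u$. For such a node, with $s=s(u)$, we have $F(\theta zs,zs)=zs$ and $\beta(\theta zs)=a$. Therefore
\begin{equation}\label{eq:node}
x_{t+1}(u)-zs=a\big(x_t(u)-zs\big)+r_t(u)+\xi_{t+1}(u),
\end{equation}
where $r_t(u)=F(f_t(u),x_t(u))-F(\theta zs,x_t(u))$. The derivative $\partial_fF(\theta zs,x)$ is nonnegative and equals $b+\beta'(\theta z)(sx-z)$. So
\begin{equation}\label{eq:rest}
|r_t(u)|\le\big(b+\beta'(\theta z)(sx_t(u)-z)\big)\Delta_t+C\Delta_t^2 .
\end{equation}

\paragraph{Biases and fields.}
Let $\mathcal W$ consist of the rows of $P$ restricted to the decided nodes, the vectors $u_S$ for decided $S$, and the entrywise products of all these with $s$. This family is known at round $T_0$, and it is closed under $w\mapsto|w|s$. Let $D_t=\max_{w\in\mathcal W}|\ip{w}{x_t-zs}|$.

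Each $w\in\mathcal W$ has $\norm{w}_1\le1$ and $\norm{w}_2^2=\bigO(1/d)$. So $|\ip{w}{\xi_{t+1}}|>d^{-1/5}$ has probability $e^{-\Omega(d^{3/5})}$. W.h.p.\ this never happens between rounds $T_0$ and $e^{\sqrt d}$. Then~\eqref{eq:node} and~\eqref{eq:rest} give
\begin{equation}\label{eq:D}
D_{t+1}\le aD_t+(b+CD_t)\Delta_t+C\Delta_t^2+d^{-1/5}.
\end{equation}
By Lemma~\ref{lem:conv}, $\Delta_t=o(1)$ on $[\tau+c\Gamma/2,\tau+2c\Gamma]$. Since $a<1$, it follows that $D_t=o(1)$ on $[\tau+c\Gamma,\tau+2c\Gamma]$. This proves part 2 on that interval.

Now let $a+b<1$. By Lemmas~\ref{lem:graph}(b) and~\ref{lem:gauss}(c), a decided node $v$ has $(Ps)(v)=\theta s(v)+o(1)$, and an $o(1)$ fraction of its neighbors is undecided. So $\Delta_t\le D_t+\eta$ for some $\eta=o(1)$ that does not depend on $t$. Choose $\eta'=o(1)$ with $\eta+d^{-1/5}=o(\eta')$ and with $D_t\le\eta'$ at the first round of $\mathcal I$. By~\eqref{eq:D}, $D_t\le\eta'$ implies $D_{t+1}\le(a+b+o(1))\eta'\le\eta'$. So $D_t$ and $\Delta_t$ are $o(1)$ throughout $\mathcal I$.

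\paragraph{Correlations.}
Let $\tilde x_t(u)=(x_t(u)-zs(u))\one_{\{s(u)\ne0\}}$. For $u\ne v$, equation~\eqref{eq:node} and the conditional independence of the noise give
\begin{align*}
\Ex[\tilde x_{t+1}(u)\tilde x_{t+1}(v)]&=a^2\,\Ex[\tilde x_t(u)\tilde x_t(v)]+\bigO(\Ex\Delta_t),\\
\Ex[\tilde x_{t+1}(u)s(v)]&=a\,\Ex[\tilde x_t(u)s(v)]+\bigO(\Ex\Delta_t).
\end{align*}
Since $\Delta_t\le2$, we have $\Ex\Delta_t=o(1)$ from round $\tau+c\Gamma/2$ to the end of $\mathcal I$. So both expectations are $o(1)$ on $\mathcal I$. Each node is decided with probability $1-o(1)$. Thus $\Ex[x_t(u)x_t(v)]=z^2\,\Ex[s(u)s(v)]+o(1)$, and part 3 follows from Lemma~\ref{lem:gauss}(b).

\paragraph{Consensus.}
Let $\pi^*$ be trivial, so that $\theta=z=1$ and $a+b<1$. Suppose that $s=1$. For $f=1-o(1)$ and $x=\pm1$ we have
\[
1-F(f,x)\le(a+o(1))(1-x)+(b+o(1))(1-f).
\]
The columns of $P$ sum to $1+o(1)$. So while all fields are $1-o(1)$, the expected number of blue nodes shrinks by a factor $a+b+o(1)$ per round. By Markov's inequality there are w.h.p.\ none left after $\bigO(L)$ rounds. \qed

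\subsection{Proof of Lemma~\ref{lem:collapse} (Collapse)}

Here $\theta=1-\mu$ lies in $(\frac12,\frac{\sqrt5-1}2)$, and $a+\theta b<1<a+b$. Restart the clock at the first round of $\mathcal I$. The number of communities tends to infinity. So by Theorem~\ref{thm:main}(2) and Chebyshev's inequality, we may condition on the following: a fraction $\frac12-o(1)$ of the communities has each sign, and $M_0(S)=zs(S)+o(1)$ for decided $S$.

Write $g_t=M_t(V)$. Fix a small constant $\delta>0$, and let $T=C_2L$ with $C_2$ large. In Steps 1 and 2, implied constants do not depend on $\delta$.

\paragraph{Step 1: reduction to two variables.}
Let $\bar f_t=\bar Px_t$, which equals $\theta M_t(S)+\mu g_t$ on $S$. Lemma~\ref{lem:graph}(a) gives $\norm{f_t-\bar f_t}_2^2=\bigO(\lambda^2n)$ for every coloring. Call $S$ \emph{regular} if it is decided and the average of $(f_t-\bar f_t)^2$ over $S$ is at most $\lambda$ for all $t\le2T$. Since $T\lambda\to0$, all but an $o(1)$ fraction of the communities are regular. By Hoeffding's inequality, w.h.p.\ all regular $S$ and all $t\le2T$ satisfy
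\begin{equation}\label{eq:cell}
M_{t+1}(S)=F\big(\theta M_t(S)+\mu g_t,\ M_t(S)\big)+o(1).
\end{equation}

Let $X_t$ and $Y_t$ solve this recursion without the error term, starting from $z$ and $-z$. Let $t^*$ be the first round with $|g_t|>\delta$. For $|g|\le\delta$, the maps $y\mapsto F(\theta y+\mu g,y)$ are uniform contractions near $\pm z$, because $\varphi'(z)<1$. So for $t\le\min(t^*,T)$ we have $X_t=z+\bigO(\delta)$ and $Y_t=-z+\bigO(\delta)$. Moreover each regular community has bias $X_t+o(1)$ or $Y_t+o(1)$, according to its sign. Consequently $g_t=(X_t+Y_t)/2+o(1)$.

Up to an error $o(1)$ per round, $(X_t,Y_t)$ therefore follows the order-preserving map
\[
\Psi(X,Y)=\Big(F\big(\theta X+\mu\tfrac{X+Y}2,X\big),\ F\big(\theta Y+\mu\tfrac{X+Y}2,Y\big)\Big).
\]
In the coordinates $g=(X+Y)/2$ and $r=(X-Y)/2$, this is the map of~\cite{SS19}:
\begin{equation}\label{eq:map}
g'=\frac g2\big(3-g^2-(\theta^2+2\theta)r^2\big),\qquad
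r'=\varphi(r)-\frac{1+2\theta}2\,g^2r .
\end{equation}

\paragraph{Step 2: $t^*\le T$ w.h.p.}
We show that a long stay near $g=0$ would make the influence of the initial colors impossibly large.

For a function $H$ on $\{-1,1\}^V$, let $\nabla_vH(x)$ be half the difference between its values with $x(v)$ set to $+1$ and to $-1$. Put $H_j(x)=\Ex[g_j\mid x_0=x]$. The dynamics is monotone, so $0\le\nabla_vH_j\le1$. Also $\nabla_vH_0=1/n$.

Fix a coloring $x$ with field $f$, and let $x'$ be the next coloring. Call a node $u$ \emph{central} if $|f(u)|\le0.9$. Then $|\Ex x'(u)|\le0.995$. Flipping $x(v)$ moves all the means $\Ex x'(u)$ in the same direction. Let $\Lambda(x)_{uv}$ be half the size of the move at $u$, if $u=v$ or $u$ is central, and let it be $0$ otherwise. Thus
\[
\Lambda(x)_{vv}=\frac{1-f(v)^2}2,\qquad
\Lambda(x)_{uv}=P_{uv}\big(1-x(u)f(u)+\bigO(1/d)\big)\quad\text{for central }u\ne v.
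\]

Move the means one at a time: first at the central neighbors of $v$, then at $v$, then at the remaining nodes. The move at $u$ contributes to $\nabla_vH_{j+1}(x)$ half its size times the expectation of $\nabla_uH_j$ under the product law reached just before it. All contributions are nonnegative, and we discard those of the last group.

For the terms that we keep, this product law differs from the law of $x'$ only at central neighbors of $v$. Its density with respect to the law of $x'$ is a product of at most $2d$ independent factors, each of mean $1$ and of the form $1+\bigO(1/d)$. Apply Hoeffding's inequality to the logarithms. All these densities, for all $v$, are at least $1-\delta$ on an event $\mathcal T(x,x')$ of probability at least $1-n^2e^{-\Omega(\delta^2d)}$. Hence
\[
\nabla_vH_{j+1}(x)\ge(1-\delta)\,\Ex\Big[\one_{\mathcal T(x,x')}\sum_u\Lambda(x)_{uv}\nabla_uH_j(x')\Big].
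\]
Let $\mathcal T$ be the event that $\mathcal T(x_t,x_{t+1})$ holds for all $t<T$, which occurs w.h.p. Iterating and summing over $v$, we get
\begin{equation}\label{eq:influence}
\Ex\big[\one_{\mathcal T}\;\one^{\mathsf T}\Lambda(x_{T-1})\cdots\Lambda(x_0)\one\big]\le n^2(1-\delta)^{-T}.
\end{equation}

We now bound this product from below when~\eqref{eq:cell} holds and $t^*>T$. Let $b_t(u)=1-x_t(u)f_t(u)$ if $u$ is central at round $t$, and $b_t(u)=0$ otherwise. On a regular community $|\bar f_t|=\theta z+\bigO(\delta)$, and $\theta z<\frac12$. So almost all of its nodes are central, and the average of $b_t$ over it is $1-\theta z^2+\bigO(\delta)=b+\bigO(\delta)$.

Define sets $U_t$ backwards from $U_T=V$. Given $U_{t+1}$, let
\[
O_t=\big\{v:\ |f_t(v)-\bar f_t(v)|>\delta\ \text{ or }\ \big|\big((W-\bar P)(b_t\one_{U_{t+1}})\big)(v)\big|>\delta\big\}.
\]
By Lemma~\ref{lem:graph}(a), $|O_t|=\bigO(\lambda^2n/\delta^2)$. Take the regular communities in which $\bigcup_{t\le i<T}O_i$ has density at most $\delta$, and let $U_t$ consist of their nodes outside this union. Then $U_t\subseteq U_{t+1}$. Since $T\lambda^2\to0$, we have $|U_t|=n-o(n)$.

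For $v\in U_t$, the averages of $b_t\one_{U_{t+1}}$ over the community of $v$ and over $V$ are both $b+\bigO(\delta)$. Since $v\notin O_t$, we get $(W(b_t\one_{U_{t+1}}))(v)\ge b-C\delta$. We also have $\Lambda(x_t)_{vv}\ge a-C\delta$. Therefore
\[
\sum_{u\in U_{t+1}}\Lambda(x_t)_{uv}\ge a+b-C\delta\qquad\text{for all }v\in U_t .
\]
As $U_0\ne\emptyset$, the product in~\eqref{eq:influence} is at least $(a+b-C\delta)^T$. Choose $\delta$ so that $(1-\delta)(a+b-C\delta)>1$. Then for large $C_2$, \eqref{eq:influence} gives $\Pb(t^*>T)=o(1)$.

\paragraph{Step 3: from escape to consensus.}
By symmetry, suppose that $g_{t^*}>\delta$. The second equation in~\eqref{eq:map} and $\varphi'(z)<1$ give $(X_{t^*}-Y_{t^*})/2=z+\bigO(\delta^2)+o(1)$. So for small $\delta$, the point $(X_{t^*},Y_{t^*})$ dominates $p=(z+\frac\delta2,-z+\frac\delta2)$. Moreover,
\[
\Psi(p)=(z,-z)+(a+b)\tfrac\delta2\,(1,1)+\bigO(\delta^2)\ge p .
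\]
So the orbit of $p$ increases to a fixed point with $g>0$.

We have $\varphi(r)=r(1+2\theta-\theta^2r^2)/2$. Solving~\eqref{eq:map}, a fixed point with $gr\ne0$ would satisfy $g^2=(\theta^2+\theta-1)/(1+\theta)^2$, which is negative. The limit is therefore $g=1$, $r=0$. The errors in~\eqref{eq:cell} remain $o(1)$ over any constant number of further rounds. Hence at round $t^*+\bigO(1)$ at most $0.02n$ nodes are blue.

We finish with the estimate of~\cite{CERRS,CNS}. Let $\mathcal B$ be the blue set and $\nu=P\one_{\mathcal B}$. The expected size of the next blue set is
\[
\norm{\nu}_2^2+2\sum_{v\in\mathcal B}\nu(v)(1-\nu(v))
\le|\mathcal B|\Big(\theta^2+\frac{|\mathcal B|}n+o(1)+\frac12\Big),
\]
where we used Lemma~\ref{lem:graph}(a). Since $\theta^2<0.39$, this is at most $0.95|\mathcal B|$ while $|\mathcal B|\le0.02n$. By Hoeffding's inequality, that condition persists for $\bigO(L)$ rounds w.h.p. By Markov's inequality the blue set is then empty w.h.p. \qed

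\section{Mathematical Tools}

\begin{lemma}[Concentration along the dynamics]\label{lem:conc}
Let $x_0\in\{-1,1\}^V$ have independent coordinates. Given the past, let $x_{i+1}\in\{-1,1\}^V$ have independent coordinates, with a mean vector that is a $J_i$-Lipschitz function of $x_i$. Let $g$ be $w$-Lipschitz, and put $w_t=w$ and $w_i=J_i^{\mathsf T}w_{i+1}$ for $i<t$. Then for all $\eta>0$,
\[
\Pb\big(|g(x_t)-\Ex g(x_t)|\ge\eta\big)\le2\exp\Big(-\frac{\eta^2}{2\sum_{i=0}^t\norm{w_i}_2^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $g_i(x)=\Ex[g(x_t)\mid x_i=x]$. Two random signs can be coupled so that their expected distance equals the distance between their means. Doing this in every coordinate shows, by backward induction, that $g_i$ is $w_i$-Lipschitz. Changing coordinate $v$ thus changes $g_i$ by at most $2w_i(v)$. By Theorem~\ref{thm:mcd}, given the past, the increment $g_i(x_i)-\Ex[g_i(x_i)\mid\text{past}]$ has moment generating function at most $\exp(\zeta^2\norm{w_i}_2^2/2)$ at $\zeta$. Multiply these bounds and apply Markov's inequality.
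\end{proof}

\begin{theorem}[Bounded differences~\cite{McD}]\label{thm:mcd}
Let $Y$ be a function of independent variables that changes by at most $c_i$ when the $i$-th variable changes. Then $\Ex e^{\zeta(Y-\Ex Y)}\le\exp(\zeta^2\sum_ic_i^2/8)$ for all real $\zeta$.
\end{theorem}

\begin{theorem}[Bernstein~\cite{Tropp}]\label{thm:bernstein}
Let $Y_i$ be independent centered symmetric $k\times k$ random matrices, $k\ge1$, with $\norm{Y_i}\le R$ and $\norm{\sum_i\Ex Y_i^2}\le\varsigma^2$. Then for all $\eta>0$,
\[
\Pb\Big(\Big\Vert\sum_iY_i\Big\Vert\ge\eta\Big)\le2k\exp\Big(-\frac{\eta^2/2}{\varsigma^2+R\eta/3}\Big).
\]
\end{theorem}

\begin{theorem}[Paley--Zygmund for Rademacher sums]\label{thm:pz}
If $Y$ is a linear combination of independent uniform signs, then $\Ex Y^4\le3(\Ex Y^2)^2$, and hence $\Pb(Y^2\ge\frac14\Ex Y^2)\ge\frac3{16}$.
\end{theorem}

\end{document}
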